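# LOWER BOUNDS FOR THE FRANK–WOLFE QUADRATIC PROGRAMMING ALGORITHM

Claude

*Autonomous unpublished manuscript*

From a suitable start, Frank and Wolfe's finite method needs on the order of m² changes of basis under every pivot rule, on a problem with four variables and m constraints. If its acceptance test is tightened by any fixed amount, every rule needs exponentially many, on problems with exponentially long coefficients.

## 1. INTRODUCTION

Frank and Wolfe [8] maximize a concave quadratic function of n non-negative variables, under m linear inequalities, by driving the complementarity gap to zero on the Kuhn–Tucker polyhedron. One *step* linearizes the gap, runs the simplex method until the linear form has fallen to half its value, and then interpolates. They proved that the process ends. Small trials suggested about 2(m+n) changes of basis in all, as for a linear program, but they gave no theoretical estimate.

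Particular pivot rules are already slow on linear programs [12]. We therefore look mainly for bounds that hold under *every* rule, even one that knows the solution. All our lower bounds concern a prescribed starting vector. The method is recalled in Section 2.

Section 3 gives a problem with four variables and m constraints on which every rule makes at least (m−3)²/16 changes of basis. Linear programs of this size do not behave so. By a theorem of Kalai [15, Theorem 3.10], on a four-dimensional polyhedron with m facets, a monotone path of O(m log³ m) edges leads from any vertex to the optimum of a generic bounded linear objective.

In Section 4 the factor one-half is replaced by any fixed ρ < ½. The case ρ = 0 is the familiar form of the method, in which each linear program is solved completely. Every rule then needs 2^d steps on a problem with d+5 variables and d+4 constraints. With the original test, the same problem can be solved from the same start in four changes of basis. Its data have O(2^d) digits, so the bound is exponential in the dimension but not in the input length.

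Section 5 shows that, for each ρ ≤ ½, the greatest number of steps over all data, starts and rules is 2^{Θ(m+n)}. Section 6 shows that the original method, carried out in exact fractions, can produce exponentially long numbers under every rule, even with two variables and short data. Section 7 records the limits of these results, and Section 8 (the Appendix) holds three auxiliary facts.

Successive linear programs for complementarity problems were studied by Shiau [13]. The classical lower bounds for conditional gradient methods [5, 10] concern the rate of approximation. Exponential examples for Wolfe's minimum-norm-point method are known for particular rules [6, 7]. The closest result valid for all rules is that of Bach, Disser, Huiberts and Mosis [3]. It concerns the active-set method for maximizing a *convex* function, whereas our problems are concave. Very long coefficients were used against interior-point methods in [1].

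## 2. THE METHOD

Let Q be symmetric and positive semidefinite, and let a prime denote transposition. The problem, assumed solvable, is

PI: Maximize −c′x − ½x′Qx subject to x ≥ 0, Ax ≤ b.

A vector z = (x,u,y,v) is *feasible* if

$$z\ge0,\qquad y=b-Ax,\qquad v=c+Qx+A'u. \tag{2.1}$$

These are N = m+n equations in 2N variables. For feasible z and Z = (X,U,Y,V), put ⟨z,Z⟩ = v′X + y′U + u′Y + x′V. This product is non-negative, and substitution gives

$$\langle z,Z\rangle=h(z)+h(Z)+2x'QX,\qquad h(z)=c'x+b'u. \tag{2.2}$$

Call z a *solution* if ⟨z,z⟩ = 0. The x-parts of the solutions are exactly the solutions of PI [8, Section 3].

By (2.2), ⟨Z−z,Z−z⟩ = 2(X−x)′Q(X−x) ≥ 0. Hence ⟨z,z⟩ is convex on the feasible set, and for w feasible and z* a solution,

$$\langle w,z^*\rangle\le\tfrac12\langle w,w\rangle. \tag{2.3}$$

**THE PROCESS M(ρ):** Fix 0 ≤ ρ ≤ ½. Take a basic feasible vector z₁ that is not a solution, and put w₁ = z₁.

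In step k, apply the simplex method from z_k to the minimization of ⟨w_k,Z⟩. Halt if a solution is met. Otherwise accept the first Z that is optimal for this linear program or passes the test

$$\langle w_k,Z\rangle\le\rho\,\langle w_k,w_k\rangle. \tag{2.4}$$

Put z_{k+1} = Z, and let w_{k+1} = (1−μ_k)w_k + μ_kZ minimize ⟨w,w⟩ on the segment from w_k to Z.

By (2.3), an optimal Z passes the test with ρ = ½. Thus M(½) is exactly Phase II of [8, Section 4].

A column is *eligible* if its reduced cost is negative. A *pivot rule* is any way of choosing among the eligible columns and among ties in the ratio test.

**ONE STEP:** Write a_k = ⟨w_k,w_k⟩, W = w_{k+1} and Z = z_{k+1}. In all cases ⟨w_k,Z⟩ ≤ a_k/2, so μ_k > 0. Minimality gives ⟨W,Z⟩ ≤ ⟨W,w_k⟩, with equality if μ_k < 1. Hence

$$\langle W,Z\rangle=a_{k+1}\le\langle W,w_k\rangle\le(1-\mu_k/2)\,a_k. \tag{2.5}$$

Since the products are non-negative and Z lies on the segment,

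$$\mu_k\langle Z,Z\rangle\le a_{k+1}\le\langle Z,Z\rangle. \tag{2.6}$$

Also, μ_k = 1 exactly when ⟨w_k,Z⟩ ≥ ⟨Z,Z⟩. Every step contains a change of basis, since it begins at the value ⟨w_k,z_k⟩ = a_k > 0.

## 3. THE ORIGINAL TEST

**QUADRATIC BOUND:** *For every s ≥ 2 there are a strictly concave problem PI with 4 variables and 4s+3 constraints, and a basic feasible vector, from which M(½) makes at least s² changes of basis under every pivot rule.*

Each accepted vertex will send the simplex method back to a nearly flat "floor" having s creases. The only way off the floor is through a "gate" on its far side, and the side alternates from step to step.

**THE EXAMPLE:** Use coordinates (H,T,q,σ), the non-negative variables being

$$x=(H+q,\ H-q,\ T,\ 2-\sigma).$$

Take c = 0 and Q = diag(½, ½, 1, ε′), so that x′Qx = H² + T² + q² + ε′(2−σ)². Four positive parameters are chosen in this order: λ large, ε small, M large, ε′ small. For 1 ≤ i ≤ s+1 put

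$$\delta=\frac1{16s},\quad g_i=\tfrac12-i\delta,\quad \gamma_i=\tfrac14+g_i,\quad \theta_i=\lambda^{s+1-i},\quad e_i=(-1)^{i+1}.$$

For i ≤ s we have 11/16 ≤ γ_i < 3/4.

Fix a function ψ(q), positive on [−¼,¼], that is the maximum of s+1 strictly increasing affine functions. Choose it to have s breakpoints, all in (−⅛,0], the last being 0.

There are four groups of constraints.

*Walls:* π₁ = σ − T/θ₁ ≥ 0, and for 2 ≤ l ≤ s+1,

$$\pi_l=\frac{H-\frac34+g_l\sigma}{\delta}+\frac{T/\theta_l-\sigma}{\lambda-1}\ge0.$$

*Floor:* σ ≥ εψ(q), written as s+1 linear inequalities.

*Gates:* for 1 ≤ j ≤ s,

$$G_j=\tfrac18+16\theta_j^2\pi_j+\varepsilon\pi_{j+1}-e_jq\ge0.$$

*Caps:* cap j is σ ≤ 1 + M(π_j + π_{j+1} + G_j), for 1 ≤ j ≤ s. Cap 0 is H ≤ 1 + M(π₁ + S), where S is the sum of the slacks of the two floor inequalities that meet at q = 0.

The origin x = 0 is the point (0,0,0,2). It satisfies the walls strictly, since 2g_l − ¾ ≥ 1/16, and it then satisfies the other three groups strictly as well. Thus b > 0.

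**PROOF:**

(a) *The vertices.* Define the points

$$[i,q,\sigma]=(\tfrac34-\sigma g_i,\ \sigma\theta_i,\ q,\ \sigma),\qquad [i,q]=[i,q,\varepsilon\psi(q)].$$

At [i,q,σ] we have π₁ = σ(1−λ^{1−i}), and for l ≥ 2,

$$\pi_l=\sigma\,\Phi(l-i),\qquad \Phi(t)=\frac{\lambda^t-1}{\lambda-1}-t.$$

The strictly convex function Φ vanishes at 0 and 1. So for σ > 0 the walls i and i+1 are tight, and the others are slack.

We use the following points, with 1 ≤ i, j ≤ s.

| Point | Definition | Tight constraints |
|---|---|---|
| crease points | [i,q], q a breakpoint | walls i, i+1; two floor pieces |
| p_j | [j, e_j/8] | walls j, j+1; one floor piece; gate j |
| p̄_j (j ≥ 2) | [j−1,q] with G_j = 0, e_jq = ⅛+O(ε²) | walls j−1, j; the same floor piece; gate j |
| R_j | [j, e_j/8, 1] | walls j, j+1; gate j; cap j |
| start | [1,0] with H raised to 1 | wall 1; two floor pieces; cap 0 |

All other constraints, including x ≥ 0, are slack at these points. Only the gates l ≠ j with e_l = e_j need comment.

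- At p_j and R_j they are slack because π_l > 0.
- At p̄_j we have e_jq = ⅛ + επ_{j+1}. If l ≥ j+2, then π_{l+1} > π_{j+1}. If l ≤ j−2, then 16θ_l²π_l/σ is a positive number independent of ε, whereas επ_{j+1}/σ = ε(λ−1).

The listed points are therefore simple vertices, and two of them that share three tight constraints are joined by an edge. Since Qx > 0 at each, [App. a] applies. The multipliers stay zero, and step j follows edges of the constraint set along which w_j′Qx decreases. We identify w_j with its x-part.

(b) *The iterates.* Suppose R₁, R₂, … are accepted in turn. We first compute with ε′ = 0 and with the start replaced by its limit as ε → 0. In the coordinates (H,T,q), this gives w₁ = (1,0,0), and w_{j+1} is the point nearest the origin on the segment from w_j to R_j.

As λ → ∞, induction gives

$$\mu_j=\frac{|w_j|^2-w_j\cdot R_j}{|R_j-w_j|^2}=\frac{\gamma_j+o(1)}{\theta_j^2},$$

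$$w_{j+1}=\Big(1+o(1),\ \frac{\gamma_j+o(1)}{\theta_j},\ \frac{e_j\gamma_j+o(1)}{8\theta_j^2}\Big). \tag{3.1}$$

The test in step j requires w_j·(H,T,q) ≤ ½ + o(1). The vertex R_j passes, with value 1 − γ_j + o(1). For small ε the listed points on the floor fail, since their values are near ¾.

(c) *The rates.* Define the directions

$$E=(0,0,1,0),\quad D_i=(-g_i,\theta_i,0,1),\quad F_i=D_{i+1}-D_i,\quad B_i=D_{i-1}-D_i,$$

except that B₁ = (1,0,0,0). At [i,q,σ], both E and D_i keep the two walls tight. The direction F_i keeps wall i+1 tight and raises π_i by 1−1/λ. The direction B_i keeps wall i tight and raises π_{i+1} by λ−1, or by 1/δ if i = 1.

By (3.1), the objective of step j has these limiting rates of change as λ → ∞:

| D_{j−1} | D_j | F_{j−1} | F_j | B_{j−1}, B_j |
|---|---|---|---|---|
| ¼ | −g_j | −γ_j | δ | at least ½, possibly infinite |

For j ≥ 2 its rate along e_jE is −β_j, where

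$$\beta_j=\frac{\gamma_{j-1}+o(1)}{8\theta_{j-1}^2}.$$

Keeping the floor tight alters an edge direction by O(ε). So does the term επ_{j+1} in a gate. Every comparison in (b), (d) and (e) is strict, so each persists when the parameters are fixed in the stated order.

(d) *The first step.* At the start, one edge descends to [1,0]. The directions of the other three tend to B₁ as M → ∞, so they are ineligible.

At [1,0], the edges F₁ and B₁ are ineligible. The two floor edges have directions ±(E + εκD₁), where κ > 0 is the corresponding slope of ψ. The q-coordinate of w₁ is exactly zero, and the rate along D₁ is negative. So only the edge toward p₁ is eligible.

At p₁ the same rates leave only D₁ eligible. It leads to R₁, which is accepted.

(e) *Step j, for 2 ≤ j ≤ s.* We examine the four edges at each vertex that can be reached.

At R_{j−1}, the edge −D_{j−1} is eligible and leads to p_{j−1}. Each other edge has as its direction a fixed vector plus M·D_{j−1}, and is ineligible for large M.

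At p_{j−1}, the edges D_{j−1} and B_{j−1} are ineligible. The edge that releases wall j−1 must keep gate j−1 tight. Up to O(ε), its direction is therefore

$$F_{j-1}+16\theta_{j-1}^2(1-1/\lambda)\,e_{j-1}E.$$

Its limiting rate is −γ_j + 2γ_{j−1} > 0. Only the floor edge e_jE is eligible, and it leads to the nearest crease point.

At a crease point [i,q] with i = j−1 or i = j, the edge e_jE is eligible, while −e_jE and B_i are not. The edge F_i is eligible only when i = j−1, and it then leads to [j,q]. After the last crease, the floor edge ends at p̄_j or p_j.

At p̄_j, the edges −e_jE and D_{j−1} are ineligible. Gate j adds a multiple O(λθ_j²) of E to B_{j−1}. This changes its rate by O(1/λ), so that edge is also ineligible. The remaining edge F_{j−1} leads to p_j.

At p_j, the edges −e_jE and B_j are ineligible. Gate j changes the rate δ of F_j by O(λ⁻²), so that edge is also ineligible. The remaining edge D_j leads to R_j, which is accepted.

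Thus each of the steps 2, …, s crosses all s creases, and contains at least s+3 changes of basis. Since (s−1)(s+3) ≥ s², the bound is proved.

## 4. A STRICTER TEST

**EXPONENTIAL BOUND:** *Let 0 ≤ ρ < ½ and d ≥ 2. There are a problem PI with integer data, d+5 variables, d+4 constraints and Q of rank three, and a basic feasible vector z₁, with the following properties.*

1. *From z₁, M(ρ) takes at least 2^d steps under every pivot rule.*
2. *This remains true if w_{k+1} minimizes ⟨w,w⟩ over the whole convex hull of z₁, …, z_{k+1}, as in the fully corrective method [9].*
3. *From z₁, some pivot rule makes M(½) end after four changes of basis.*

**THE EXAMPLE:** Fix an integer λ ≥ max{5, 3/(1−2ρ)}. Put K = 2^d − 1 and Λ = λ^K. The problem consists of two independent blocks. Thus (2.1) splits, a basis is a pair of bases, and the product ⟨ , ⟩ is a sum over the blocks.

The *first block* uses the cube P of [App. b], which has d variables r ≥ 0 and d constraints. Its vertices are numbered 0, …, K. Two affine functions ξ and η, with positive coefficients, take the values λ^j and λ^{2j} at vertex j. Adjoin variables t⁺, t⁻ ≥ 0, write t = t⁺ − t⁻, and set

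$$t^++t^-\le\xi,\qquad t^-\le\Lambda,\qquad c'x=\lambda(\eta-1),\qquad x'Qx=t^2. \tag{4.1}$$

The constraint t⁻ ≤ Λ is redundant; it supplies the starting vector. Define ζ_j by taking r to be vertex j, t⁺ = λ^j and t⁻ = 0, with multiplier λ^j on the redundant constraint and zero on the others.

The components of v belonging to r and t⁺ are then positive, and the one belonging to t⁻ is zero. So exactly half the components of ζ_j vanish, and their vanishing determines it. Hence ζ_j is a non-degenerate basic feasible vector, with

$$h(\zeta_j)=\lambda(\lambda^{2j}-1)+\Lambda\lambda^j.$$

The *second block* keeps the simplex method from meeting a solution on its way. It has three variables, the constraints x₁+x₂ ≤ 1 and x₃ ≤ 1, and

$$c'x=6x_1+6x_2+3x_3,\qquad x'Qx=8(x_1-x_2)^2+2(2x_1+2x_2-x_3)^2. \tag{4.2}$$

On the face x₃ = 1,

$$c+Qx=(2+16x_1,\ 2+16x_2,\ 5-4x_1-4x_2)>0.$$

Let α, β, γ be the basic feasible vectors that [App. a] associates with the vertices (1,0,1), (0,1,1), (0,0,1) of this face. By (2.2),

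$$\langle\alpha,\alpha\rangle=\langle\beta,\beta\rangle=38,\quad \langle\alpha,\beta\rangle=6,\quad \langle\alpha,\gamma\rangle=8,\quad \langle\gamma,\gamma\rangle=10.$$

The starting vector is z₁ = (ζ_K, α).

**PROOF:**

(a) *The second block.* At α the cost vector c + 2Qx is (30, −2, −1). By [App. a], no multiplier is eligible at α, β or γ, and neither is any edge that lowers x₃.

So while ⟨α,·⟩ is being minimized, every rule stays among α, β and γ. None of these is a solution, and only β is optimal. The same holds with α and β exchanged.

(b) *The first block.* We find the least value Ψ(t) of h among feasible vectors with a given t, where |t| ≤ Λ.

The least value of λη is an even convex function φ(t). It equals λ on [−1,1], and interpolates λt² linearly between successive points λ^j.

The constraints on u depend on x only through t. By linear programming duality, the least value of b′u is

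$$\max\{-(c+Qx)'X:\ X\ge0,\ AX\le b\}=\lambda+\chi(t),$$

where

$$\chi(t)=\max_{0\le i\le K}\lambda^i\big(|t|-\lambda^{i+1}\big).$$

Hence Ψ = φ + χ, which is even and convex.

Let θ = λ^j with 0 ≤ j < K. The terms defining χ(θ) decrease strictly for i ≥ j. So χ(θ) ≤ θ², and the one-sided slopes of χ at θ lie in [0,θ]. If j ≥ 1, the term i = j−1 shows that χ(θ) ≥ 0. Also Ψ(1) = 1. Therefore

$$0<\Psi(\theta)\le(\lambda+1)\theta^2,\qquad \Psi(\theta)\ge\lambda\theta^2\ \text{ if } j\ge1. \tag{4.3}$$

The left slope of Ψ at θ is at most (λ+2)θ, and its right slope is at least λ(λ+1)θ. The number 2λθ lies strictly between these. So Ψ(T) ± 2λθT has the unique minimizer T = ∓θ.

By (2.2), if w has t = ±λθ, then every minimizer Z of ⟨w,Z⟩ has t = ∓θ and h(Z) = Ψ(θ).

(c) *The run.* Let t_k and h_k refer to the first block of z_k. We show by induction, for k ≤ K, that

$$w_k=z_k,\qquad |t_k|=\lambda^{K+1-k},\qquad h_k\ge\lambda t_k^2, \tag{4.4}$$

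and that the second block of z_k is α or β. This holds for k = 1.

Write |t_k| = λθ, so that θ ≥ 1 and h_k ≥ λ³θ². By (a) and (b), the optimal value in step k is

$$h_k+\Psi(\theta)-2\lambda\theta^2+6>h_k(1-2/\lambda^2).$$

On the other hand,

$$a_k=2h_k+2\lambda^2\theta^2+38\le2h_k(1+2/\lambda).$$

The ratio of these exceeds ½(1−3/λ) ≥ ρ, so no vector passes (2.4). By (a) no solution is met. The step can therefore end only at an optimum Z = z_{k+1}, which has |t| = θ and h = Ψ(θ).

For i ≤ k put τ = |t_i| ≥ λθ. By (2.2), (4.3) and (4.4),

$$\langle Z,z_i\rangle-\langle Z,Z\rangle\ \ge\ \lambda\tau^2-2\tau\theta-(\lambda+3)\theta^2-32\ \ge\ (\lambda^3-3\lambda-35)\theta^2>0.$$

By convexity, Z is the unique minimizer of ⟨w,w⟩ on the convex hull of z₁, …, z_{k+1}. So w_{k+1} = Z under either form of interpolation, and (4.3) continues the induction when k < K.

Thus K steps pass without a solution. This proves assertions 1 and 2.

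(d) *The short run.* Let o be the vector with x = 0 and u = 0 in either block. Consider the path

$$(\zeta_K,\alpha)\to(\zeta_0,\alpha)\to(o,\alpha)\to(o,\gamma)\to(o,o).$$

The first arrow is one change of basis, because vertices K and 0 of P are adjacent. The second brings in the slack of t⁺+t⁻ ≤ ξ, whereupon t⁺ and the multiplier fall to zero together. The last two are changes of basis by [App. a].

Take ρ = ½, and note that Λ ≥ 125. The first arrow gives the value h₁+3Λ+38. This is less than a₁/2 = h₁+Λ²+19, so the vector is accepted. Its product with itself is only 2Λ+40, so μ₁ = 1.

Step 2 begins at the value 2Λ+40 and has threshold Λ+20. The next two arrows give Λ+38 and Λ+8. So (o,γ) is accepted, and μ₂ = 1 because Λ+8 ≥ 10.

The last arrow lowers the objective of step 3 from 10 to 3 and reaches a solution. This proves assertion 3.

## 5. THE NUMBER OF STEPS

The convergence estimate of [8] depends on the data. We now bound the number of steps by the dimension alone.

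Let ν be the number of basic feasible vectors. Divide the steps before the last into consecutive *rounds* of ν+1, leaving a remainder of at most ν.

In each round, two steps k < l accept the same Z. By (2.5) and the non-negativity of the products,

$$\tfrac12a_l\ \ge\ \langle w_l,Z\rangle\ \ge\ a_{k+1}\prod_{k<i<l}(1-\mu_i)\ \ge\ a_l\prod_{k<i<l}(1-\mu_i).$$

Hence these μ_i sum to at least ½. By (2.5), the round multiplies the gap a by a factor of at most e^{−1/4}. The round also contains a step i with μ_i ≥ 1/(2ν). Charge the round to the vector Z = z_{i+1} accepted in that step. By (2.6),

$$\frac{\langle Z,Z\rangle}{2\nu}\le a_{i+1}\le\langle Z,Z\rangle.$$

If Z is charged r times, at least r−2 whole rounds separate its first and last charged steps. So e^{(r−2)/4} ≤ 2ν. The total number of steps is therefore at most

$$(\nu+1)\big(\nu(2+4\ln2\nu)+1\big). \tag{5.1}$$

Since $\nu\le\binom{2N}{N}=O(4^N/\sqrt N)$, this is O(16^N).

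For ρ < ½, Section 4 shows that exponential growth occurs. For ρ = ½, take the cube P of [App. b] with λ = 2, and put

$$c'x=2(\xi-1),\qquad x'Qx=(\xi-1)^2.$$

Then [App. a] applies at every vertex, and the product of vertices i and j is 2(2^{i+j}−1).

Start at vertex 2^d−1, and always take the eligible edge of least index. By [App. b], it leads from vertex j to vertex j−1. That vertex passes the test, since 2^{2j−1}−1 ≤ (2^{2j}−1)/2, and μ = 1. So there are 2^d−1 steps.

Now substitute r_i = ε^i r̂_i and multiply the i-th constraint by ε^{−i}. The products are unchanged, and the reduced costs of edges of index i are multiplied by ε^i. For small ε, Dantzig's rule of the most negative reduced cost makes the same choices. (The use of these two rules on deformed cubes goes back to [2, 12].) Together these arguments give the

**STEP BOUND:** *For 0 ≤ ρ ≤ ½, M(ρ) takes O(16^{m+n}) steps on every solvable problem, from every start and under every rule. With Dantzig's rule, M(½) can take 2^d−1 steps when m = n = d. For each such ρ, the greatest number of steps on problems with m+n ≤ N is thus 2^{Θ(N)}.*

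## 6. THE LENGTH OF THE NUMBERS

**LENGTH BOUND:** *For m ≥ 4 there is a problem PI with two variables, c = 0, Q = I and m constraints, whose coefficients have O(m) binary digits, with the following property. From a suitable basic feasible vector, under every pivot rule, M(½) produces an iterate whose coordinates, written as fractions, need at least 2^{m−3} binary digits in all.*

**THE EXAMPLE:** Put θ_k = 2^{m−k}, Θ = θ₂, R = 24(8Θ³)⁴ and δ = 1/(2R). Define

$$P_1=(4\Theta^2,\ \delta),\qquad P_k=(\theta_k^2,\ 8\Theta^2\theta_k)\quad(2\le k\le m).$$

With σ = 3Θ²/(8Θ³−δ), the constraints are

$$x_1+\sigma(x_2-\delta)\le4\Theta^2,\qquad x_1+\tfrac12\sigma(x_2-\delta)\le4\Theta^2,$$

$$(\theta_k+\theta_{k+1})\frac{x_2}{8\Theta^2}-x_1\le\theta_k\theta_{k+1}\qquad(2\le k<m).$$

Among the points P_l, the first constraint is tight only at P₁ and P₂, and the second only at P₁. Each remaining constraint is slack at P₁, and has slack (θ_l−θ_k)(θ_l−θ_{k+1}) at P_l for l ≥ 2.

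So P₁, …, P_{m−1} are consecutive simple vertices with positive coordinates, and [App. a] applies. We start at P₁ and identify each iterate with its x-part.

**PROOF:**

(a) *The path is forced.* At P₁, the edge not leading to P₂ has direction (σ/2, −1). Its product with P₁ is 2Θ²σ − δ > 0, so it is ineligible. Also

$$P_1\cdot P_2=4\Theta^4+8\Theta^3\delta\le|P_1|^2/2,$$

so P₂ is accepted.

Always |w_k| ≤ |P₁| ≤ 4Θ²+1, while |P_l| ≥ 8Θ² for l ≥ 2. So whenever P_{k+1} is accepted, μ_k < 1, and

$$w_{k+1}\perp P_{k+1}-w_k,\qquad |P_{k+1}-w_k|\ge1. \tag{6.1}$$

Let 2 ≤ k ≤ m−2. By (2.5), w_k·P_k = |w_k|². Since w_k > 0 and P_{k+1} ≤ P_k/2, the forward edge is eligible and P_{k+1} passes the test.

The backward edge has reduced cost zero if k = 2, by (6.1). It has positive reduced cost if k > 2, since P_{k−1} ≥ 2P_k. So every rule accepts P₂, …, P_{m−1} in turn.

(b) *The digits double.* Let e_k be a primitive integer vector along w_k. By (6.1), e₂ is perpendicular to (−6RΘ², 16RΘ³−1). The second entry is prime to 2R, so |e₂| ≥ 2R.

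For 2 ≤ k ≤ m−2 we have w_k = (e_k·P_k)e_k/|e_k|². Define the pair of quadratic forms

$$E(e)=(e\cdot e)P_{k+1}-(e\cdot P_k)\,e.$$

Then E(e_k) = |e_k|²(P_{k+1}−w_k). The coefficients of E are integers of size at most 8Θ³.

The two forms have no common complex zero e ≠ 0. If such an e had e·e = 0, then e would be a multiple of (1, ±i) with e·P_k = 0, which is impossible. Otherwise e would be a multiple of P_{k+1}, giving |P_{k+1}|² = P_{k+1}·P_k, which contradicts P_k ≥ 2P_{k+1}.

By [App. c], the greatest common divisor of the entries of E(e_k) is at most R. So (6.1) gives |e_{k+1}| ≥ |e_k|²/R, and hence

$$|e_{m-1}|\ge R\cdot2^{2^{m-3}}.$$

In lowest terms, the ratio of the coordinates of w_{m−1} therefore has a numerator or denominator exceeding $2^{2^{m-3}}$. The bound follows.

## 7. FURTHER REMARKS

A bound valid for every rule must prescribe the start. If the artificial-basis Phase I of [8] uses only the columns in the support of a given basic feasible vector, it ends at that vector. So each of our starts is a possible outcome of Phase I, but so is a solution.

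The example of Section 4 excludes any bound polynomial in m+n for ρ < ½. It does not exclude a number of steps polynomial in the input length. Section 6 concerns exact fractions, and says nothing against versions that round.

For ρ = ½ we have not proved an exponential number of changes of basis under every rule. The argument of Section 4 cannot give one, since by (2.3) a solution always passes that test. Whether the best rule for M(½) is polynomial in m+n remains open. Section 3 shows that it is at least quadratic in the worst case.

## 8. APPENDIX

(a) Suppose b > 0. Let x be a simple vertex of the constraint set of PI, meaning that exactly n constraints are tight there, and suppose c + Qx > 0. Then

$$z(x)=(x,\ 0,\ b-Ax,\ c+Qx)$$

has exactly N zero components, and their vanishing determines it. So it is a non-degenerate basic feasible vector.

If w has x-part x_w, then (2.2) gives

$$\langle w,Z\rangle=h(w)+(c+2Qx_w)'X+b'U.$$

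Raising U_i changes only V, so its reduced cost is b_i > 0. Each of the other n non-basic variables moves X along an edge of the constraint set, with U = 0. It is eligible exactly when (c+2Qx_w)′X decreases along that edge.

If the edge ends at a simple vertex x̄ with c + Qx̄ > 0, then V stays positive along it. The change of basis therefore yields z(x̄).

(b) For integers λ ≥ 2 and d ≥ 1, put $\kappa_i=\lambda^{2^i-1}$. Let P be the set of r ≥ 0 satisfying

$$\sum_{l<i}(\kappa_l+1)r_l+r_i\le(\kappa_i-1)\Big(1+\sum_{l>i}r_l\Big)\qquad(1\le i\le d). \tag{8.1}$$

Put ξ = 1 + Σr_l and η = 1 + Σ(κ_l+1)r_l. An edge has *index* i if it joins the facet r_i = 0 to the i-th facet of (8.1).

*P is a combinatorial cube with simple vertices. These can be numbered 0, …, 2^d−1 so that (ξ,η) = (λ^j, λ^{2j}) at vertex j. Vertex 0 is the origin and is adjacent to vertex 2^d−1. Among the edges from vertex j > 0 to lower numbers, the one of least index leads to j−1.*

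The construction uses the reflection idea of [4, 11]. A cube whose vertices project to equally spaced points of a parabola appears in [3]; here the spacing is geometric.

For the proof, make the projective substitution s_i = κ_ir_i/ξ, and put

$$\alpha_i=1-\sum_{l\le i}s_l/\kappa_l,\qquad \beta_i=1+\sum_{l\le i}s_l.$$

Then α_d = 1/ξ and β_d = η/ξ, and the constraints become

$$0\le s_i\le\kappa_i\alpha_{i-1}-\beta_{i-1}. \tag{8.2}$$

Suppose the first i−1 pairs define a cube with (α_{i−1}, β_{i−1}) = (λ^{−j}, λ^j) at vertex j, for 0 ≤ j < 2^{i−1}. At that vertex, the upper bound in (8.2) is $\lambda^{2^i-1-j}-\lambda^j>0$. So the first i pairs define a prism over the cube.

The lower copy of vertex j keeps its values of α and β. The upper copy has (α_i, β_i) = (β_{i−1}/κ_i, κ_iα_{i−1}), and receives the number 2^i−1−j. This completes the induction. Since α_d > 0 on the final cube, r_i = s_i/(κ_iα_d) inverts the substitution there.

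For the last assertion, we show by the same induction that the edge of least index lowering the number, or raising it, changes it by one. If j and its neighbour j±1 lie in the same copy, this is the inductive hypothesis. Otherwise they are 2^{i−1}−1 and 2^{i−1}. No edge within the copy then moves in the required direction, and the edge of index i joins them.

(c) The resultant of two integer quadratic forms in (p,q) is a 4×4 determinant in their coefficients. It is non-zero when the forms have no common non-trivial complex zero. Its products with p³ and q³ are combinations of the two forms, with integer polynomial coefficients [14, Section 2.4].

So for coprime p and q, the greatest common divisor of the two values divides the resultant. If the resultant is non-zero and the coefficients are at most B in size, that divisor is at most 24B⁴. Its use in Section 6 is the standard argument for the growth of heights [14, Chapter 3].

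## REFERENCES

[1] Allamigeon, X., Benchimol, P., Gaubert, S., and Joswig, M., "Log-barrier interior point methods are not strongly polynomial," SIAM J. Appl. Algebra Geom. 2 (2018).

[2] Avis, D., and Chvátal, V., "Notes on Bland's pivoting rule," Math. Programming Study 8, 24–34 (1978).

[3] Bach, E., Disser, Y., Huiberts, S., and Mosis, N., "An unconditional lower bound for the active-set method in almost-linear programming," arXiv:2507.16648.

[4] Ben-Tal, A., and Nemirovski, A., "On polyhedral approximations of the second-order cone," Math. Oper. Res. 26 (2001).

[5] Canon, M. D., and Cullum, C. D., "A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm," SIAM J. Control 6 (1968).

[6] De Loera, J. A., Haddock, J., and Rademacher, L., "The minimum Euclidean-norm point on a convex polytope: Wolfe's combinatorial algorithm is exponential," arXiv:1710.02608.

[7] Disser, Y., and Mosis, N., "Wolfe's minimum-norm-point method generalizes the simplex method," arXiv:2611.12680.

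[8] Frank, M., and Wolfe, P., "An algorithm for quadratic programming," Naval Res. Logist. Quart. 3, 95–110 (1956).

[9] Holloway, C. A., "An extension of the Frank and Wolfe method of feasible directions," Math. Programming 6 (1974).

[10] Jaggi, M., "Revisiting Frank–Wolfe: projection-free sparse convex optimization," Proc. ICML (2013).

[11] Kaibel, V., and Pashkovich, K., "Constructing extended formulations from reflection relations," Proc. IPCO (2011).

[12] Klee, V., and Minty, G. J., "How good is the simplex algorithm?" Inequalities III, Academic Press, 1972.

[13] Shiau, T.-H., Iterative Linear Programming for Linear Complementarity and Related Problems, Technical Report 507, Computer Sciences Department, University of Wisconsin–Madison, 1983.

[14] Silverman, J. H., The Arithmetic of Dynamical Systems, Springer, 2007.

[15] Ziegler, G. M., Lectures on Polytopes, Springer, 1995.
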